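# Conditional optimality of hypergraph edge elimination for Hermitian eigenvalue problems on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahl and Lang describe the diagonalization of a sparse Hermitian matrix by rank-1 modifications as an elimination of hyperedges. We relate this symbolic process to the difficulty of the eigenvalue problem itself. Charge each eliminated hyperedge its size times the number of hyperedges it meets. Let $W_3(G)$ be the least total charge when the pattern $G$ is eliminated star by star. After a polynomial-time symbolic phase, all eigenvalues can be approximated in $\tilde O(W_3(G))$ bit operations with classical matrix multiplication.

Our main result is a converse for every individual pattern that is planar or excludes a fixed minor. Any eigensolver for $G$ that beats $W_3(G)$ at inverse polynomial accuracy detects 4-cliques faster than exhaustive search, by the same factor up to logarithms. The reduction uses advice depending only on $G$. Elimination is thus essentially optimal among combinatorial algorithms, pattern by pattern, under a nonuniform form of the combinatorial 4-clique conjecture. For square lattices no advice is needed. We also compute all eigenvectors for minor-free patterns in $\tilde O(n^2)$ bit operations by a randomized algorithm, which matches the output size up to logarithms.

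## 1. Introduction

The divide-and-conquer method diagonalizes a Hermitian tridiagonal matrix by cutting an edge of its graph and restoring it with a rank-1 modification [Cu]. Kahl and Lang [KL] extend this to arbitrary patterns. They write
$$A=D+\sum_j \pm z_jz_j^H$$
and absorb one term after another into the diagonal matrix $D$. The supports of the $z_j$ form a hypergraph. Absorbing the term with support $x$ replaces every remaining hyperedge $e$ that meets $x$ by $e\cup x$.

The equivalence established in [KL] says that this hypergraph predicts the course of one algorithm. It leaves open whether an unrelated method could exploit the same pattern far better. In this work we answer that question for patterns with an excluded minor, relative to a standard conjecture.

In Section 2 we define the cost
$$W_\gamma(G)=\min\sum_x |x|\,\mu(x)^{\gamma-2},\qquad 2\le\gamma\le3,$$
where $\mu(x)$ counts the hyperedges that meet $x$ when it is eliminated. For $\gamma=2$ the sum is the root count of [KL]. For $\gamma=3$ each term is the product of the quantities behind their "minimal root number" and "minimum incidence" heuristics. Section 3 shows that, for any graph, the eigenvalues cost $\tilde O(W_\gamma(G))$ bit operations after a symbolic phase, if matrices are multiplied with exponent $\gamma$.

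The converse, which is our main result, occupies Sections 4 to 6. In Section 4 we prove that the cost of a minor-free graph is accounted for by disjoint minors of a single shape, a grid with pendant paths. In Section 5 the grid stores a dense matrix $M$, and each resonance of the paths adds a different diagonal to it. One sparse spectrum then contains many dense spectra. Solving the dense problems separately would cost as much as the whole elimination, up to logarithms (Theorem 6.1).

In Section 6 we deduce that a solver with running time $T$ on a minor-free pattern $G$ detects 4-cliques in graphs with $N\ge|V(G)|$ vertices in time
$$\tilde O\big(N^4\cdot T/W_3(G)\big),$$
given advice about $G$. The reduction is unconditional. Its reading as a lower bound rests on the conjecture that algorithms without fast matrix multiplication need time $N^{4-o(1)}$ for this task [ABV]. On the square lattice with $n$ vertices the resulting bound is $n^{2-o(1)}$, whereas classical nested dissection factors a positive definite matrix in $O(n^{3/2})$ operations [LRT]. In Section 7 we show that $\tilde O(n^2)$ bit operations suffice, with randomization, for all eigenvectors of any minor-free pattern.

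The upper bound of Section 3 builds on known techniques. Fast summation in divide-and-conquer is due to Gu and Eisenstat [GE]; see [So] for a complexity analysis. For hierarchical matrices of off-diagonal rank $r$, Ou and Xia [OX] obtain eigenvalues and factored eigenvectors in $\tilde O(nr^2)$ arithmetic operations. At the planar value $r=\sqrt n$, expanding those factors column by column costs $\tilde O(n^{5/2})$. Dense diagonalization takes nearly matrix multiplication time [BGKS], and the quadratic cost of Lanczos tridiagonalization assumes exact arithmetic. The algorithm of [FHT] uses small treewidth to count eigenvalues in an interval.

On the side of lower bounds, the closest work we know reduces triangle detection to spectrum approximation for unrestricted patterns [MNSUW]. Seeking a bound for every family of graphs follows Marx's work on constraint satisfaction [Ma].

Throughout, $A\in\mathbb C^{n\times n}$ is Hermitian, $\|A\|\le1$, and errors are absolute. We say that $A$ has *pattern* $G$ if its off-diagonal nonzeros lie on edges of $G$. *Minor-free* means that one fixed graph is excluded as a minor, and constants may depend on that graph. We count bit operations on a random access machine, and $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the accuracy. An exponent $\gamma\in[2,3]$ is *admissible* if $k\times k$ matrices of $b$-bit integers can be multiplied in $k^\gamma(b+\log k)^{O(1)}$ bit operations. This holds for $\gamma=3$ and for every $\gamma$ above the matrix multiplication exponent $\omega$.

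## 2. The cost of successive elimination

To accommodate large degrees we use the freedom, noted in [KL], to remove several entries with one hyperedge.

Fix an ordering of the vertices. The *star* of $v$ consists of $v$ and its earlier neighbors. Let $b_v$ be column $v$ of $A$, restricted to those neighbors. Then
$$A=\operatorname{diag}(a_{vv})+\sum_v\big(z_{v,+}z_{v,+}^H-z_{v,-}z_{v,-}^H\big),\qquad z_{v,\pm}=\frac{e_v\pm b_v}{\sqrt2}.\tag{1}$$
Each star is one hyperedge carrying two modifications, and we eliminate the stars in the given order.

Write $\partial R$ for the set of vertices outside $R$ with a neighbor in $R$. Let $T_v$ be the component of $v$ in the graph induced by $v$ and all earlier vertices. By induction, a remaining hyperedge is the union of its original star and the components of processed vertices that the star meets. So when its turn comes, the star of $v$ has grown to $x=T_v$. It then meets $\mu(x)=1+|\partial T_v|$ remaining hyperedges, itself included.

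**Definition 2.1.** For $2\le\gamma\le 3$, the *elimination cost* of $G$ is
$$W_\gamma(G)=\min_{\text{orderings}}\ \sum_v|T_v|\,(1+|\partial T_v|)^{\gamma-2}.$$

**Definition 2.2.** For a connected vertex set $R$, let $s(R)$ be the least number of vertices whose removal from $G[R]$ leaves components of size at most $|R|/2$. Let $\Pi_\gamma(G)$ be the maximum of $\sum_R|R|\,s(R)^{\gamma-1}$ over families of disjoint connected sets.

A *dissection* is a forest of connected *regions*. Its roots are the components of $G$. Each region $R$ has a nonempty separator $S_R\subseteq R$, and its children are the components of $G[R\setminus S_R]$. We put
$$\Phi_\gamma=\sum_R|R|\,(|S_R|+|\partial R|)^{\gamma-1}.$$

The next lemma is analogous to the analyses of recursive separation for fill-in [AKR] and for hierarchical clustering [Da].

**Lemma 2.3.** With $L=1+\log_2n$, every graph satisfies
$$\tfrac14\Pi_\gamma(G)\le W_\gamma(G)\le L^3\,\Pi_\gamma(G).$$
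A dissection with $O(\log n)$ levels and $\Phi_\gamma=\tilde O(W_\gamma(G))$ can be found in polynomial time.

*Proof.* Restricting an ordering to $G[R]$ can only shrink $T_v$ and $\partial T_v$. For the first inequality we may therefore treat each set $R$ separately, working in $G[R]$.

Start at the last vertex $v$, for which $T_v=R$. The components of $T_v-v$ are sets $T_u$. Descend into one with more than $|R|/2$ vertices as long as there is one. At the final vertex, $\{v\}\cup\partial T_v$ is a separator as in Definition 2.2, so $1+|\partial T_v|\ge s(R)$.

The quantity $1+|\partial T_v|$ starts at 1. It grows by at most 1 per step, because $\partial T_u\subseteq\partial T_v\cup\{v\}$. The cost is therefore at least
$$\frac{|R|}2\sum_{j\le s(R)}j^{\gamma-2}\ \ge\ \frac14|R|\,s(R)^{\gamma-1}.$$

Now take a dissection with $l$ levels, and order each $S_R$ after the rest of $R$. For $v\in S_R$ we have $T_v\subseteq R$ and $\{v\}\cup\partial T_v\subseteq S_R\cup\partial R$. Hence $W_\gamma\le\Phi_\gamma$. Since $\partial R$ lies in the separators of the ancestors of $R$,
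$$\Phi_\gamma\le l\sum_R|R|\sum_{R'\supseteq R}|S_{R'}|^{\gamma-1}\le l^2\sum_{R'}|R'|\,|S_{R'}|^{\gamma-1}.\tag{2}$$
The regions of one level are disjoint. With optimal separators, $l\le L$ and (2) is at most $L^3\Pi_\gamma$.

In polynomial time one can find a separator of size $O(s(R)\log n)$ that leaves components of size at most $2|R|/3$ [BGHK]. With these separators, (2) is $\tilde O(\Pi_\gamma)=\tilde O(W_\gamma)$. ∎

**Example 2.4.** Up to logarithms, $W_\gamma$ equals $n$ for trees, $nw^{\gamma-1}$ for a lattice strip of width $w\le\sqrt n$, and $n^{(\gamma+1)/2}$ for the square lattice.

## 3. Computing eigenvalues at the cost of the elimination

Let $\delta=c_0\varepsilon/n^2$, with $c_0$ a small constant. We call a quantity *moderate* if it is at most $\delta^{-O(1)}$. The exponent in this bound never depends on the working accuracy $\eta<\delta$. All arithmetic is in fixed point with $O(\log(1/\eta))$ bits.

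We start with a form of the multipole expansion.

**Lemma 3.1.** Let $d_i\in\mathbb R$ and $\zeta_j\in\mathbb C$ be $m\le 2n$ points in total, of moderate size. Suppose $|d_i-\zeta_j|\ge\tau$, where $1/\tau$ is moderate.

1. If all $d_i$ lie on one side of all $\operatorname{Re}\zeta_j$, then $(1/(d_i-\zeta_j))$ is within $\eta$ of a product $UV^H$. The factors have moderate norm and $\log^{O(1)}(1/\eta)$ columns, and they can be computed in time $m\log^{O(1)}(1/\eta)$.
2. For any arrangement of the points, the sums $\sum_iw_i/(d_i-\zeta_j)^p$, with $p\in\{1,2\}$ and moderate $w_i$, can be computed for all $j$ to error $\eta$ in the same time.

*Proof.* Say $d_i\le\operatorname{Re}\zeta_j$. Put $d^*=\max d_i$, $\alpha=d^*-d_i\ge0$ and $\beta=\zeta_j-d^*$. Then $\operatorname{Re}\beta\ge0$ and $|\beta|\ge\tau$.

Group the values $\alpha$ into the intervals $[0,\tau/2],(\tau/2,\tau],(\tau,2\tau],\dots$. For the group with right endpoint $\alpha_0$, let $\varrho=\frac34\max(\alpha_0,\tau)$. Then
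$$\frac1{\alpha+\beta}=\sum_{q\ge0}\Big(\frac{\alpha_0-\alpha}{\varrho}\Big)^q\cdot\frac{\varrho^q}{(\alpha_0+\beta)^{q+1}}.$$
The two factors are bounded by $(2/3)^q$ and $(3/4)^q/\tau$. Truncation proves part 1. Squaring the approximation entrywise gives the same statement for $p=2$.

For part 2, sort all points by real part and bisect the list recursively. Apply part 1 between the two halves of each interval. ∎

**Definition 3.2.** Bisect $\{1,\dots,m\}$ recursively into intervals, and write $J',J''$ for the halves of $J$. A *representation* of a unitary matrix $C$, of width $r$ and error $\eta$, refers to matrices $C_J$ of norm at most 1 with $C_{\{1,\dots,m\}}=C$. It stores:

- for each $J$ with $|J|>r$, matrices $U_J,V_J$ with at most $r$ columns and moderate norm, such that $\|C_J-C_{J'}\oplus C_{J''}-U_JV_J^H\|\le\eta$;
- for each maximal $J$ with $|J|\le r$, the matrix $C_J$ to error $\eta$.

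Cut the stored matrices into blocks of order at most $r$. Then $C_J$ or $C_J^H$ can be applied to $b$ vectors at cost
$$\tilde O\big(|J|\,r^{\gamma-2}(r+b)\big).\tag{3}$$

Representations can also be multiplied. Given those of $B$ and $C$, put $(BC)_J=B_JC_J$. Writing $\hat B=B_{J'}\oplus B_{J''}$ and $\hat C=C_{J'}\oplus C_{J''}$, we have
$$B_JC_J-\hat B\hat C=(B_J-\hat B)\hat C+B_J(C_J-\hat C).\tag{4}$$
The new factors are obtained by applying $\hat C^H$ and $B_J$ to old factors. The new explicit blocks are obtained by applying $C_J$ and then $B_J$ to an identity matrix. By (3), two representations of width $r$ give one of width $2r$ at cost $\tilde O(mr^{\gamma-1})$. The bound on the factors grows by a constant factor, and the error by a moderate factor.

**Lemma 3.3.** Let $D=\operatorname{diag}(d_1,\dots,d_m)$ and $z$ have moderate norm, with $d_{i+1}-d_i\ge\delta$ and $|z_i|\ge\delta$. In time $m\log^{O(1)}(1/\eta)$ one can compute the sorted eigenvalues of $D\pm zz^H$ and a representation of its eigenvector matrix, both with error $\eta$. The width is $\log^{O(1)}(1/\eta)$.

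*Proof.* The two signs are symmetric, so take the plus sign. By [BNS], the eigenvalues are the roots of
$$f(\lambda)=1+\sum_i\frac{|z_i|^2}{d_i-\lambda},$$
and $d_1<\lambda_1<d_2<\dots<d_m<\lambda_m\le d_m+\|z\|^2$. The eigenvector matrix has entries $z_if'(\lambda_j)^{-1/2}/(d_i-\lambda_j)$.

If $|\lambda_j-d_i|\le\delta/2$, then $f(\lambda_j)=0$ gives
$$\delta^2/|\lambda_j-d_i|\le1+2\|z\|^2/\delta.$$
So the roots keep a known distance $\tau$ from the poles, with $1/\tau$ moderate. On the resulting search intervals both $f'$ and $1/f'$ are moderate.

Bisect all these intervals simultaneously, evaluating $f$ by Lemma 3.1(2). A sign can be wrong only if the distance of the trial point from the root is at most a moderate multiple of the evaluation error. Thus $O(\log(1/\eta))$ rounds determine the roots as accurately as needed. One more summation gives the values $f'(\lambda_j)$.

Finally, take the $C_J$ to be principal submatrices of the eigenvector matrix. By interlacing, Lemma 3.1(1) applies to both off-diagonal blocks of each $C_J$. ∎

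**Theorem 3.4.** Let $\gamma$ be admissible and let $G$ be any graph. After a polynomial-time computation that depends only on $G$, the sorted eigenvalues of any $A$ with pattern $G$ can be computed deterministically to error $\varepsilon$ in $\tilde O(W_\gamma(G))$ bit operations.

*Proof.* Take the dissection of Lemma 2.3 and process it from the leaves upward. For each region $R$ we compute a real diagonal matrix $\Lambda_R$ such that $A[R]\approx Q_R\Lambda_RQ_R^H$, where $Q_R$ is unitary and is not formed. We also compute $Q_R^HA[R,u]$ for all $u\in\partial R$.

Work in the basis given by the children of $R$ and the identity on $S_R$. By (1), $A[R]$ is then a diagonal matrix plus $2|S_R|$ rank-1 terms. Their vectors are assembled from the data of the children. Sort the diagonal once.

To absorb a single term, add $i\delta$ to the $i$th diagonal entry. Replace each entry of the vector that has modulus below $\delta$ by $\delta$. Then apply Lemma 3.3.

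To absorb $2r$ terms:

1. Absorb the first $r$ recursively, obtaining a representation of the product $B$ of their eigenvector matrices.
2. Apply $B^H$ to the other $r$ vectors and absorb them recursively, obtaining $C$.
3. Form a representation of $BC$ by (4).

We pad with identity factors to reach a power of two. At the end, we apply the adjoint of the whole product to the $|\partial R|$ boundary vectors. By (3), the region costs $\tilde O(|R|(|S_R|+|\partial R|)^{\gamma-1})$. The total is $\tilde O(\Phi_\gamma)$.

The recursion has $O(\log n)$ levels. Choosing $\eta=\delta^{c\log n}$ with $c$ large therefore makes every application of a product accurate to $\delta$. The exact transformations are unitary, so these errors add up without amplification.

Each vector undergoes $O(\log^2n)$ applications. Including the deliberate perturbations, each of the $2n$ terms contributes a backward error of $O(n\delta)$. Hence
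$$\|A[R]-Q_R\Lambda_RQ_R^H\|=O(n^2\delta)\le\varepsilon,$$
and Weyl's inequality completes the proof. ∎

**Remark 3.5.** For $\gamma=3$ the blocking is unnecessary. Using Lemma 3.3 for one term at a time runs the algorithm of [KL], without forming the eigenvectors, in time $\tilde O(n+\sum_x|x|\mu(x))$ for any ordering. If $G$ has maximum degree $\Delta$, eliminating the ordinary edges star by star increases this sum by at most a factor $\Delta^2$. For bounded degree, the original edge-by-edge algorithm thus attains $\tilde O(W_3(G))$.

## 4. Elimination cost and comb minors

We now identify what makes a minor-free graph expensive to eliminate.

**Definition 4.1.** The *comb* $\mathcal C(k,a,\ell)$ is the $k\times k$ grid with $a$ pendant paths attached to every vertex of its top row. Each of these *legs* has $\ell$ new vertices.

A *separation* of a graph is a pair $(X,Y)$ of sets covering its vertices, with no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$. A set $K$ is *well-linked* if every separation has order at least $\min(|K\cap X|,|K\cap Y|)$.

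Subsets of well-linked sets are well-linked. A graph with a well-linked set $K$ has treewidth at least $|K|/3-1$, by the usual balanced separator property of tree decompositions.

We use two published results.

- **Linear grid theorem [DH].** A minor-free graph of treewidth $w$ has a grid minor of side $\Omega(w)$.
- **Confluent flows [CKL].** Suppose nonnegative supplies at the vertices can be routed fractionally to $q$ sinks, with load at most 1 on every vertex. Then they can be routed along vertex-disjoint trees, each rooted at a sink and carrying total supply at most $1+\ln q$.

The first lemma produces the material for the legs. Obtaining well-linkedness from a smallest balanced cut is a standard device; see, e.g., [Ch].

**Lemma 4.2.** Let $R$ be connected, with $m=|R|$ and $s=s(R)$. Then $G[R]$ contains a subgraph $F$, a set $S$ that is well-linked in $F$, and disjoint trees with the following properties.

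1. Each tree meets $F$ only in its root, which lies in $S$.
2. Each tree has at most $(1+\ln m)m/s$ vertices.
3. Together the trees have at least $m/8$ vertices.

*Proof.* Put $\phi=s/m$ and start with $G'=G[R]$. As long as $G'$ has more than $m/2$ vertices and has a separation $(X,Y)$ with $|X|\le|Y|$ and order less than $\phi|X|$, delete $X$.

The separators used have fewer than $s$ vertices in total, and every set $X\setminus Y$ has at most $m/2$ vertices. By the definition of $s$, the process must stop with $m'=|V(G')|>m/2$. Every separation of $G'$ then has order at least $\phi\min(|X|,|Y|)$.

Choose a separation $(X,Y)$ of $G'$ of least order subject to $m'/4\le|X|\le|Y|$. Let $S=X\cap Y$ and $F=G'[Y]$.

Suppose a separation $(C,D)$ of $F$, with $|D|\ge|C|$, violates the well-linkedness of $S$. Then $(X\cup C,D)$ is a separation of $G'$ of order
$$|C\cap D|+|S\setminus C|<|S|.$$
Both its sides have at least $m'/4$ vertices, a contradiction.

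Give each vertex of $X$ supply $\phi$, and use $S$ as the set of sinks in $G'[X]$. For $Q\subseteq X$, let $X'$ consist of $Q$ and the vertices that $Q$ separates from $S$. Then $X'$ is the smaller side of a separation of $G'$ with separator $Q$, because the other side contains $Y$. So $|Q|\ge\phi|X'|$.

By the max-flow min-cut theorem, the supplies can be routed with vertex loads at most 1. We stop the flow at the first sink it reaches. The confluent flow theorem now partitions $X$ into the required trees. ∎

Next we need a grid attached to the roots of these trees. Marx, Seymour and Wollan [MSW] prove a rooted grid theorem for general graphs. We need a version with linear bounds in the minor-free case.

**Lemma 4.3.** Let $K$ be well-linked in a minor-free graph $F$. Then $F$ has a grid minor of side $\Omega(|K|)$ in which every branch set of the top row contains a vertex of $K$.

*Proof.* We may assume that $|K|$ is large. Delete vertices outside $K$ as long as $K$ remains well-linked.

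By the linear grid theorem, what remains of $F$ contains a wall $\Gamma$ with $16t$ rows and $16t$ columns, where $t=\Omega(|K|)$. The rows are disjoint paths, and so are the columns. Every row meets every column in a path, in the natural order, and $\Gamma$ is the union of the rows and columns.

Consider a separation $(X,Y)$ of $F$ or of $\Gamma$ of order less than $16t$. The rows and columns that avoid $X\cap Y$ form a connected set. We call the separation *inward* if this set lies in $Y\setminus X$.

*Step 1: no inward separation of $F$ with $K\subseteq X$ has order less than $t$.*

Otherwise take one of least order and, subject to this, with $X$ largest. Pick $u\in Y\setminus X$. Since $K$ is not well-linked in $F-u$, there is a separation $(C,D)$ of $F$ with $u\in C\cap D$ and
$$|C\cap D|\le\min(|K\cap C|,|K\cap D|).$$
By well-linkedness, $(X\cap C,Y\cup D)$ has order at least $|C\cap D|$. Its order and that of $(X\cup C,Y\cap D)$ add up to $|X\cap Y|+|C\cap D|$. So $(X\cup C,Y\cap D)$ has order at most $|X\cap Y|$. Its first side is larger than $X$, so it is not inward. The same holds for $(X\cup D,Y\cap C)$.

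Some row avoids the separators of these two separations and of $(X,Y)$. This row lies in $Y\setminus X$ and avoids both $Y\cap D$ and $Y\cap C$, which is impossible.

*Step 2: linking $K$ to the wall.*

Write $(X,Y)\le(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$. Call an inward separation of $\Gamma$ *tight* if all larger inward separations of $\Gamma$ have larger order.

For $j=0,\dots,t$ we construct a tight separation $(X_j,Y_j)$ of order $j$. We also construct $j$ disjoint paths in $F$ from $K$ to $Z_j=X_j\cap Y_j$ that meet $Y_j$ only in their ends. We start with $(\emptyset,V(\Gamma))$.

Let $j<t$. No set of at most $j$ vertices separates $K$ from $Y_j$ in $F$. Indeed, some row avoids both such a set and $Z_j$, and that row lies in $Y_j$, which would contradict Step 1. By the augmenting form of Menger's theorem [Pe], there are $j+1$ disjoint paths from $K$ that meet $Y_j$ only in their ends, and whose ends are $Z_j\cup\{u\}$ for some $u$.

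Choose a maximal inward separation $(X_{j+1},Y_{j+1})\ge(X_j\cup\{u\},Y_j)$ of order at most $j+1$. It is tight. Since $(X_j,Y_j)$ is tight, every separation between $(X_j\cup\{u\},Y_j)$ and $(X_{j+1},Y_{j+1})$, these two included, has order at least $j+1$. Menger's theorem in $\Gamma[Y_j\cap X_{j+1}]$ therefore extends our paths to $Z_{j+1}$.

*Step 3: extracting the grid.*

Write $X,Y,Z$ for $X_t,Y_t,Z_t$. After reflecting the wall if necessary, a set $Z'\subseteq Z$ of $k=\lceil t/2\rceil$ vertices lies on or above row $8t+1$. Let $U$ be the part of $\Gamma$ on or above row $12t$. For each column avoiding $Z$, take its last vertex in $U$, and call the set of these vertices $T$.

We claim that $\Gamma[Y\cap U]$ has $k$ disjoint paths from $Z'$ to $T$. Otherwise a set $Q$ with $|Q|<k$ separates them. Some column avoids $Q\cup Z$, and so does some row $i$ with $8t+1<i\le12t$. This row is joined to $T$ in $\Gamma[Y\cap U]-Q$.

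A path from $Z'$ cannot leave $U$ before it meets row $i$. Thus $Q$ separates $Z'$ from row $i$ in all of $\Gamma[Y]$. Then $Q\cup(Z\setminus Z')$ is the separator of an inward separation above $(X,Y)$ of order less than $t$. This contradicts tightness and proves the claim.

Concatenate the paths from $K$ to $Z'$, the paths from $Z'$ to $T$, and the lower parts of the corresponding columns. At least $3t$ rows below row $12t$ avoid $Z$. They lie in $Y\setminus U$, so they meet these $k$ paths only in the columns. Keeping $k$ of the rows and contracting gives the grid. ∎

**Theorem 4.4.** Let $G$ be minor-free, $2\le\gamma\le3$ and $L=1+\log_2n$. Then either $W_\gamma(G)=O(nL^{16})$, or $G$ has as a minor the disjoint union of $h$ copies of a comb $\mathcal C(4k+2,a,\ell)$ with
$$W_\gamma(G)=O(L^{16}\,h\,a\ell\,k^\gamma).$$

*Proof.* Take a family of sets attaining $\Pi_\gamma(G)$. For a large constant $c$, the sets with $s(R)\le cL^3$ contribute $O(nL^6)$. By Lemma 2.3, either the first alternative holds or we may discard these sets at the loss of a factor 2. Apply Lemma 4.2 to each remaining set $R$.

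We first turn trees into legs. Suppose a rooted tree with $m$ vertices hangs by an edge from a vertex $w$. Decompose it into paths by always continuing into a largest subtree. The *level* of a path is the number of other paths on the way to the root. There are at most $L$ levels.

Some class of paths with a common level, and with lengths in a common dyadic range, contains at least $m/L^2$ vertices. Contract all smaller levels into $w$ and delete what is not needed. This leaves $a$ legs of length $\ell$ at $w$, where $a$ and $\ell$ are powers of two and $a\ell\ge m/(4L^2)$. Call $(a,\ell)$ the *type* of the tree.

The trees of some type have at least $|R|/(8L^2)$ vertices in total. Their roots form a well-linked set $K$ with
$$|K|\ge\frac{s(R)}{8L^3},\qquad |K|\,a\ell\ge\frac{|R|}{32L^4}.$$
Lemma 4.3 gives a rooted grid of side at least $4k+3$, where $k=\Omega(|K|)$ is a power of two. Delete the edges inside its top row. A tree then hangs from each vertex of the second row. Hence $G[R]$ has $\mathcal C(4k+2,a,\ell)$ as a minor, and
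$$a\ell k^\gamma=\Omega\big(|R|\,s(R)^{\gamma-1}/L^{10}\big).$$

There are at most $L^3$ triples $(k,a,\ell)$. Keep the sets $R$ belonging to the triple with the largest total contribution, and use $W_\gamma\le L^3\Pi_\gamma$. ∎

## 5. Dense eigenvalue problems inside a comb

**Definition 5.1.** An instance of $\mathrm{DIAG}(h,d,k)$ consists of real symmetric $k\times k$ matrices $M_1,\dots,M_h$ and real diagonal matrices $D_{c,j}$, for $c\le h$ and $j\le d$. All entries lie in $[-1,1]$. The task is to compute the eigenvalues of all $hd$ matrices $M_c+D_{c,j}$ to error $\varepsilon$.

We number eigenvalues in increasing order. The following perturbation lemma is used in each stage of the construction.

**Lemma 5.2.** Let
$$Z=\begin{bmatrix}Z_1&E^T\\E&F\end{bmatrix},\qquad Z_0=Z_1-E^TF^{-1}E,$$
where $Z$ is real symmetric and $F$ is invertible with $\nu$ negative eigenvalues. Suppose
$$r\ge\|Z_0\|+1,\qquad \|F^{-1}\|\le\frac1{2r},\qquad \kappa:=2r\|F^{-1}E\|^2<1.$$
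Then $|\lambda_{\nu+i}(Z)-\lambda_i(Z_0)|\le\kappa$ for every eigenvalue $\lambda_i(Z_0)$.

*Proof.* For $|x|\le r$, the matrix $F-xI$ has $\nu$ negative eigenvalues, and
$$(F-xI)^{-1}-F^{-1}=xF^{-1}(I-xF^{-1})^{-1}F^{-1}.$$
So the Schur complement of $F-xI$ in $Z-xI$ is within $\kappa$ of $Z_0-xI$. By additivity of inertia, the number of eigenvalues of $Z$ below $x$ lies between
$$\nu+\#\{i:\lambda_i(Z_0)<x-\kappa\}\quad\text{and}\quad\nu+\#\{i:\lambda_i(Z_0)<x+\kappa\}.$$
Take $x=\lambda_i(Z_0)-\kappa$, and then $x$ just above $\lambda_i(Z_0)+\kappa$. ∎

**Theorem 5.3.** Suppose we are given a minor model of $h$ disjoint copies of $\mathcal C(4k+2,a,\ell)$ in an $n$-vertex graph $G$. Let $d=a\lceil\ell/2\rceil$. Then $\mathrm{DIAG}(h,d,k)$ reduces to one real symmetric eigenvalue problem with pattern $G$ and accuracy $(\varepsilon/n)^{O(1)}$. The reduction takes $\tilde O(n)$ bit operations, and only the diagonal of the matrix depends on the instance.

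*Proof.* We use $k$ top vertices of each comb, called *terminals*, together with their legs. They will be specified in Step 2. We choose parameters $1/\theta$, $\rho$ and $\rho'$ in this order, each a sufficiently large power of $n/\varepsilon$.

*Step 1: the legs carry the diagonals.*

Let $m=\ell+1$. The adjacency matrix of a leg has eigenvalues $2\cos(\pi v/m)$ and unit eigenvectors
$$q_v(j)=\sqrt{2/m}\,\sin(\pi vj/m),\qquad 1\le v,j\le\ell.$$
The eigenvalues are at least $n^{-2}$ apart, and $w_v:=q_v(1)^2\ge n^{-3}$.

Given any numbers $y_v$ for $1\le v\le\lceil\ell/2\rceil$, extend them by $y_0=0$ and $y_{m-v}=y_v$. Put
$$p_j=-\sum_{v=0}^{m-1}y_v\cos(2\pi vj/m),\qquad 0\le j<m.$$
Fourier inversion gives $y_v=-\frac1m\sum_jp_j\cos(2\pi vj/m)$, and in particular $\sum_jp_j=0$. Since $q_v(j)^2=(1-\cos(2\pi vj/m))/m$, we obtain
$$\sum_{j=1}^{\ell}p_j\,q_v(j)^2=y_v.\tag{5}$$
One fast Fourier transform computes the $p_j$.

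Index the diagonal matrices of the instance as $D_{c,b,v}$, with $b\le a$ and $v\le\lceil\ell/2\rceil$. On leg $b$ at terminal $i$ of comb $c$, choose $p$ for the values $y_v=w_v\,(D_{c,b,v})_{ii}$.

Let $B_0$ be the direct sum of the adjacency matrices of the legs, where leg $b$ in comb $c$ is shifted by $5(ac+b)I$. For a vector $\xi$ on the legs, let $P\xi$ list, for each terminal, the sum of the first entries of $\xi$ on its legs. With $M=\bigoplus_cM_c$, define
$$B_1=B_0+\theta\big(\operatorname{diag}(p)+P^TMP\big).$$

The eigenvalue $\lambda=5(ac+b)+2\cos(\pi v/m)$ of $B_0$ has a $k$-dimensional eigenspace. It is spanned by the copies of $q_v$ on leg $b$ at the $k$ terminals of comb $c$. By (5), the compression of $\operatorname{diag}(p)+P^TMP$ to this space is exactly
$$w_v\,(M_c+D_{c,b,v}).$$

Apply Lemma 5.2 to $(B_1-\lambda I)/\theta$, with this space as the first block. Then $\|E\|\le n^{O(1)}$ and $\|F^{-1}\|=O(\theta n^2)$. Moreover, $\nu$ is the number of eigenvalues of $B_0$ below $\lambda$. Hence
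$$\lambda_{\nu+i}(B_1)=\lambda+\theta w_v\,\lambda_i(M_c+D_{c,b,v})+O(\theta^2n^{O(1)}).\tag{6}$$
It thus suffices to compute the eigenvalues of $B_1$ to error $\theta^2$.

*Step 2: the grid carries the dense matrix.*

In each comb we introduce a variable $x_i$ for each terminal, with the constraint $x_i=(P\xi)_i$. It starts wire $i$. In a $k\times k$ array of cells, wire $i$ runs down column $i$ to the cell $(i,i)$, and then to the right along row $i$. Wires $i<j$ cross exactly once, in the cell $(i,j)$.

At a crossing, let $\alpha$ and $\beta$ be the variables arriving from the west and the north. We use the classical crossover by three additions:
$$\sigma=\alpha+\beta,\qquad\alpha'=\sigma-\beta,\qquad\beta'=\sigma-\alpha.$$
Here $\alpha'$ leaves to the east and $\beta'$ to the south.

Collect all these variables in a vector $x$, and write the constraints as $Cx=P'\xi$. The matrix $C$ is unit triangular in the order of evaluation. A unit change in one right-hand side changes at most two wires by 1 from that point on, and each $\sigma$ by at most 2. So the entries of $C^{-1}$ have modulus at most 2.

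Let $J$ be the diagonal matrix of the quadratic form
$$\theta\sum_c\Big(\sum_i(M_c)_{ii}\,x_i^2+\sum_{i<j}(M_c)_{ij}\,(\sigma^2-\alpha'^2-\beta'^2)\Big),$$
where each term uses the variables of its own comb and cell. Under the constraints, $\sigma^2-\alpha'^2-\beta'^2=2\alpha\beta$. Therefore
$$P'^TC^{-T}JC^{-1}P'=\theta P^TMP.$$

Introduce one Lagrange multiplier per constraint, and put
$$F=\begin{bmatrix}J&C^T\\C&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\-P'\end{bmatrix},\qquad B_2=\begin{bmatrix}B_0+\theta\operatorname{diag}(p)&\rho E^T\\\rho E&\rho^2F\end{bmatrix}.$$
We have
$$F^{-1}=\begin{bmatrix}0&C^{-1}\\C^{-T}&-C^{-T}JC^{-1}\end{bmatrix},$$
so $\|F^{-1}\|\le n^{O(1)}$. Exactly half of the eigenvalues of $F$ are negative, since $F$ is nonsingular with a zero block of half its order.

The Schur complement of $\rho^2F$ in $B_2$ is $B_1$. By Lemma 5.2, the eigenvalues of $B_1$ appear at known positions in the spectrum of $B_2$, with error $n^{O(1)}/\rho^2$.

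We check that the graph of $B_2$ is a minor of the combs. Below the top row, lay out the cells as $5\times5$ blocks, with neighboring blocks sharing a side. The three inner vertices of a side form the branch set of the variable passing through it.

In a crossing cell, the positions $(2,2)$, $(2,4)$ and $(4,2)$ hold the multipliers of the constraints for $\sigma$, $\alpha'$ and $\beta'$, respectively. The center and its four neighbors form the branch set of $\sigma$. Each multiplier is then adjacent to its three variables.

In a diagonal cell, position $(2,4)$ merges the north and east sides. The terminal $i$ is the top vertex above the middle of cell $(1,i)$. It holds the multiplier of $x_i=(P\xi)_i$. All this fits in a grid of side $4k+2$.

*Step 3: passing from a minor to $G$.*

We contract by a penalty, as in [CdV]. Let $V_x$ be the branch sets in $G$ of the vertices $x$ of the graph of $B_2$. Let $\mathcal L$ be the direct sum of the Laplacians of spanning trees of the $V_x$ and the identity on all unused vertices. Its kernel has the normalized indicator vectors of the $V_x$ as a basis. Its other eigenvalues are at least $n^{-2}$.

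Define $\tilde B$ by placing $(B_2)_{xx}$ on the diagonal throughout $V_x$. For each edge $xy$, place $(B_2)_{xy}\sqrt{|V_x||V_y|}$ on one edge between $V_x$ and $V_y$. The compression of $\tilde B$ to $\ker\mathcal L$ is $B_2$.

By Lemma 5.2 with $\nu=0$, the smallest eigenvalues of $\tilde B+\rho'\mathcal L$ are those of $B_2$, with error $(n\rho)^{O(1)}/\rho'$. This matrix has pattern $G$. Scale it to norm at most 1 and round it to $O(\log(n/\varepsilon))$ bits.

The instance enters only through $p$ and $J$, hence only through the diagonal. Constructing the matrix and decoding by (6) take $\tilde O(n)$ operations. ∎

## 6. Hardness results

**Theorem 6.1.** Let $G$ be a minor-free graph on $n$ vertices and let $2\le\gamma\le3$. There are integers $h,d,k\ge1$ with
$$hk(k+d)=O(n),\qquad W_\gamma(G)=\tilde O(hd\,k^\gamma),$$
and an advice string of $O(n\log n)$ bits depending only on $G$ and $\gamma$, with the following property. Given the advice, $\mathrm{DIAG}(h,d,k)$ reduces in $\tilde O(n)$ bit operations to one real symmetric eigenvalue problem with pattern $G$ and accuracy $(\varepsilon/n)^{O(1)}$.

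*Proof.* In the first case of Theorem 4.4, take $h=k=1$ and $d=n$. Use a diagonal matrix, with known offsets that keep the entries in order. In the second case, the advice is the minor model, and Theorem 5.3 applies. ∎

Theorems 3.4 and 6.1 match for every admissible $\gamma$. A solver that is faster than $W_\gamma(G)$ by a factor $f$ solves the dense problems at an average cost of $\tilde O(k^\gamma/f)$ each. For $\gamma=3$ this connects to a standard problem.

**Theorem 6.2.** There is an absolute constant $c$ such that the following holds. Let $G$ be minor-free with $n$ vertices. Suppose some algorithm computes, in time $T$, all eigenvalues of real symmetric matrices with pattern $G$ to error $n^{-c}$. Then, given the advice of Theorem 6.1, one can decide whether a graph on $N\ge n$ vertices has a 4-clique in time
$$N^4\,\frac{T}{W_3(G)}\,\log^{O(1)}N.$$
The reduction does not use fast matrix multiplication.

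*Proof.* Writing the output forces $T\ge n$. Take $h,d,k$ from Theorem 6.1 with $\gamma=3$. If $k<3$, then $W_3(G)=\tilde O(n)$ and exhaustive search meets the bound.

Otherwise, partition the $N$ vertices into blocks of size at most $\lfloor k/3\rfloor$, using $O(N/k)$ blocks. For each union $I$ of at most three blocks, let $M$ be the adjacency matrix on $I$, padded with isolated vertices to order $k$.

For a vertex $v$, let $D_v$ have diagonal entry 0 at the neighbors of $v$ in $I$. Let it have entry $c'k^6$ elsewhere, with $c'$ a large constant. By Lemma 5.2, the lower eigenvalues of $M+D_v$ approximate those of the graph induced on these neighbors, with error $O(1/(c'k^4))$.

The sum of the cubes of the latter eigenvalues is six times the number of triangles in that graph. It is therefore recovered exactly by rounding. There is a 4-clique if and only if one of these numbers is positive.

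After scaling, these are DIAG problems with accuracy $n^{-O(1)}$. There are $O((N/k)^3)$ matrices $M$, each with $N$ diagonals. Since $N\ge n$ and $hk(k+d)=O(n)$, they fit into $O(N^4/(hdk^3))$ instances of $\mathrm{DIAG}(h,d,k)$. Each instance costs $T+\tilde O(n)$. ∎

Suppose a solver runs in time $O(W_3(G)^{1-\beta})$, with $\beta>0$, on *any* infinite family of minor-free patterns. Since $W_3(G)\ge n$, it gives a 4-clique algorithm with time $\tilde O(N^{4-\beta})$ for every $N$ that occurs as an order in the family.

The combinatorial 4-clique conjecture [ABV] excludes such running times. We need it in the form that allows advice and covers every infinite set of input sizes. Under that form, no combinatorial eigensolver improves polynomially on elimination for any such family. As usual, "combinatorial" informally means "without Strassen-like methods"; the theorems themselves do not involve this notion.

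For the main model problem, neither advice nor a restriction on the solver is needed.

**Corollary 6.3.** Detecting a 4-clique among $N$ vertices reduces uniformly, in $\tilde O(N^2)$ bit operations, to one real symmetric eigenvalue problem on the square lattice of side $6N+2$, at accuracy $N^{-O(1)}$. Thus a lattice eigensolver with time $\tilde O(n^\beta)$ detects 4-cliques in time $\tilde O(N^{2\beta})$.

*Proof.* The lattice contains $\mathcal C(4N+2,1,2N)$ as a subgraph. Apply Theorem 5.3 with $h=1$ and $k=d=N$. Use the whole adjacency matrix as $M$, and the diagonals $D_v$ from the preceding proof. ∎

**Remark 6.4.** Finding a $4q$-clique among $N$ vertices reduces to finding a 4-clique among $N^q$ vertices. Any $\beta<2\omega/3$ would therefore beat the Nešetřil–Poljak bound $N^{\omega r/3+o(1)}$ for $r$-cliques [NP], for $r$ divisible by 12. In contrast, positive definite lattice systems need only $n^{\omega/2+o(1)}$ arithmetic operations [LRT]. If the clique bound is optimal, the lattice eigenvalue problem has a larger exponent than lattice Gaussian elimination, whatever the value of $\omega$.

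## 7. Computing the eigenvectors

Multiplying out the eigenvector factors would be too expensive. We instead perform one step of inverse iteration for all eigenvalues at once. The elimination has already computed the data that the back substitution needs.

**Theorem 7.1.** Let $A$ have a minor-free pattern. A randomized algorithm with classical matrix multiplication computes, in $\tilde O(n^2)$ bit operations including the symbolic phase, an explicit matrix $Q$ and a real diagonal matrix $\Lambda$. With probability at least $1-1/n$,
$$\|A-Q\Lambda Q^H\|\le\varepsilon,\qquad\|Q^HQ-I\|\le\varepsilon.$$

*Proof.* In a minor-free graph, a separator with $O(\sqrt{|R|})$ vertices that leaves components of size at most $2|R|/3$ can be found in $O(|R|^{3/2})$ steps [AST]. For the resulting dissection, (2) gives $\Phi_3=\tilde O(n^2)$.

We also need the fill bound
$$\sum_R|S_R|\,(1+|\partial R|)=\tilde O(n),\tag{7}$$
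which follows as in [GT]. Fix a region $R_0$ and a deeper level. Contract each region $R\subset R_0$ of that level to a vertex. The bipartite graph between these vertices and $S_{R_0}$ is minor-free, so it has an orientation with bounded out-degrees.

Give an edge at $R$ the weight $|S_R|$. The edges leaving regions weigh $O(|R_0|)$ in total. The edges leaving $S_{R_0}$ weigh $O(|S_{R_0}|\sqrt{|R_0|})=O(|R_0|)$. Summing over $R_0$ and the level proves (7).

*Separating the eigenvalues.* Let $A'$ arise by adding independent uniform variables from $[0,\varepsilon/2]$ to the diagonal of $A$. Let $b$ be uniform in $[0,1]^n$. Only the leading bits of these variables will be read.

By Minami's estimate, valid for any fixed Hermitian $A$ [CGK], an interval $I$ contains two eigenvalues of $A'$ with probability $O((n|I|/\varepsilon)^2)$. Also, $\Pr(|q^Hb|\le\tau)\le2\tau\sqrt n$ for any unit vector $q$.

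Take $\tau=c\varepsilon^2/n^3$ with $c$ small. With probability at least $1-1/n$, all eigenvalue gaps of $A'$ are at least $\tau$, and all its unit eigenvectors satisfy $|q_j^Hb|\ge\tau$.

Let $\sigma=c\varepsilon\tau^2/n$. Compute the eigenvalues $\tilde\lambda_j$ of $A'$ to error $\sigma$, and put
$$\zeta_j=\tilde\lambda_j+\mathrm i\sigma,\qquad y_j=(A'-\zeta_jI)^{-1}b.$$
The component of $y_j$ along $q_j$ has modulus at least $\tau/(2\sigma)$. The remainder has norm at most $2\sqrt n/\tau$. So it suffices to compute each $y_j$ to absolute error 1. The normalized vectors then form a matrix within $O(\sigma n/\tau^2)=O(c\varepsilon)$ of a unitary eigenvector matrix of $A'$.

*Back substitution.* Run the algorithm of Theorem 3.4 on $A'$. At each region also retain $Q_R^Hb[R]$ and $Q_R^He_v$ for $v\in S_R$. The cost remains $\tilde O(\Phi_3)$.

Now pass through the dissection from the top. When we reach $R$, the entries $y_j[u]$ with $u\in\partial R$ are known. For $v\in S_R$,
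$$y_j[v]=e_v^H\,(A'[R]-\zeta_jI)^{-1}\Big(b[R]-\sum_{u\in\partial R}A'[R,u]\,y_j[u]\Big).$$
For each $v$, and for each of the $1+|\partial R|$ vectors $w$ occurring in the parentheses, we need
$$\sum_i\frac{\overline{(Q_R^He_v)_i}\,(Q_R^Hw)_i}{(\Lambda_R)_{ii}-\zeta_j},\qquad j=1,\dots,n.$$
Lemma 3.1 evaluates these $n$ sums in time $\tilde O(n)$. By (7), the whole pass takes $\tilde O(n^2)$.

All resolvents have norm at most $1/\sigma$, so each level amplifies errors by at most $(n/\sigma)^{O(1)}$. There are $O(\log n)$ levels. It suffices to run the elimination and the summations with accuracy $(\sigma/n)^{c'\log n}$, for a large constant $c'$. This changes only logarithmic factors. ∎

## 8. Concluding remarks

For minor-free patterns, the symbolic elimination of Kahl and Lang bounds the eigenvalue problem from both sides. Its cost is attained by an algorithm. Any improvement, even for a single pattern, carries over to a family of dense eigenvalue problems. For $\gamma=3$ it carries over to 4-clique detection. Up to logarithms, the quantity that an ordering should minimize under classical multiplication is $\sum_x|x|\mu(x)$.

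The lower bounds have limits. They are conditional, they concern inverse polynomial accuracy, and for general patterns they use advice. Fine-grained conjectures can fail, as the weighted clique conjectures recently did [AV]; the reductions proved here would remain valid. For $\gamma<3$, tightness is relative to DIAG, and we do not derive it from a clique conjecture. The logarithmic factors are large, and we make no claim about practical running times.

The excluded minor enters the converse only through the linear grid theorem in Lemma 4.3. Which graph parameter governs the eigenvalue problem on patterns without such grids, for instance on three-dimensional meshes and expanders, remains open.
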